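\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathtt{OPT}}

\title{Learning Near-Optimal Contracts in Hierarchical Team Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal offers shares of a team's output to $n$ agents whose efforts are hidden. She does not know the production function and observes only noisy total output. We assume that production is differentiable and strictly concave with interior equilibria, that raising a share raises output, and that she knows a \emph{hierarchy}: a tree of groups, each of which affects production through a single number. If no group has more than $k$ immediate subgroups, she can find a linear contract within an additive $\varepsilon$ of the best one in $(n/\varepsilon)^{O(k)}$ rounds and time. In particular, the cost is polynomial for nested CES technologies with a known nesting, of any depth and with any mix of complements and substitutes. The induced production function need not be quasiconcave. The shares posted during learning are at most one each, but their sum may exceed one. We prove that exponentially many rounds are needed if the hierarchy is unknown, or if the sum must stay at most one.
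\end{abstract}

\section{Introduction}
When only the joint output of a team can be measured, pay has to be tied to that output \citep{holmstrom1982}. The simplest arrangement gives each agent a fixed share. Choosing the shares is difficult, because a change in one share moves everyone's equilibrium effort.

\citet{zuo2024a} showed that this problem reduces to convex programs when the \emph{induced production function}, which maps contracts to equilibrium output, is quasiconcave. He obtained quasiconcavity from strong separability together with a curvature condition, and his algorithms use an exact first-order oracle. These requirements leave out common situations. Quasiconcavity can fail as soon as two parts of a firm can substitute for each other. Firms are organized in layers, so production is often separable only in a nested sense. And a principal who does not know the technology has no gradients: she can only try a contract and see how much is produced. We show that knowing the layers is enough to overcome all three difficulties.

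\subsection{An Example}
Take two copies of the two-agent example of \citet{zuo2024a}, working side by side:
\[
f(a)=3(a_1a_2)^{1/3}+3(a_3a_4)^{1/3}.
\]
Under shares $\beta$, equilibrium output is $3\beta_1\beta_2+3\beta_3\beta_4$. The contracts $(\frac13,\frac13,0,0)$ and $(0,0,\frac13,\frac13)$ each produce $\frac13$, while their average produces $\frac16$. So quasiconcavity fails.

A different structure remains. To the rest of the team, paying the first pair $(\beta_1,\beta_2)$ is the same as paying both members $\sqrt{\beta_1\beta_2}$. An equal split is therefore the cheapest way to motivate the pair, whatever larger organization it belongs to. For a general group the best split depends on how much the group is asked to deliver, but on nothing else. This suggests a dynamic program that keeps a short list of good splits for each group.

It is less clear how to run such a program from total output alone. First, a better split may leave output almost unchanged, because outsiders respond by working less. We deal with this by measuring the potential of the effort game, which can be sampled by scaling a contract at random. Second, a group deep in the hierarchy may have a visible effect only when many outsiders are paid in the right way. We construct suitable outside contracts in a top-down pass. Third, an approximate comparison made under one outside contract need not survive under another. We show that approximate comparisons yield \emph{exact} comparisons at a slightly lower level of performance, and exact comparisons do survive.

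\subsection{Summary and Outline}
Section~\ref{sec:model} sets up the model. Its assumptions are regularity and strict concavity of production, a known hierarchy with at most $k$ subgroups per group, and output that increases with each share. Section~\ref{sec:structure} shows how a group's response separates into an inside part and an outside part.

Section~\ref{sec:algorithm} proves the main result, Theorem~\ref{thm:main}. Under these assumptions, with outputs in $[0,1]$ and each posted share in $(0,1]$, an $\varepsilon$-optimal linear contract can be found with probability $1-\delta$ in $(n/\varepsilon)^{O(k)}\log(1/\delta)$ rounds. Nested CES technologies have $k=2$. So do strongly separable technologies with strictly concave summands, and for these the principal needs no knowledge of a hierarchy. Thus, for additive approximation, the curvature condition of \citet{zuo2024a} can be dropped, strong separability can be relaxed to nested separability, and the oracle can be replaced by noisy output.

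Section~\ref{sec:lower} gives two exponential lower bounds. The first applies when a hierarchy with $k=2$ exists but is unknown, and it also shows that exponential dependence on $k$ is unavoidable. The second shows that every polynomial learning algorithm must sometimes promise a total share of $\Omega(n/\log n)$. Ours never promises more than $n$.

\section{Related Work}
The closest work is \citet{zuo2024a}, whose model we use. It asks for milder assumptions, and one version of it also raises substitutable efforts and weaker oracles as open directions. \citet{zuo2026} studies known production functions that are supermodular and homogeneous. He gives a concave program when the degree is below $1/2$, and a hardness result that rules out a fully polynomial approximation scheme for the whole class. \citet{dasaratha} derive optimality conditions for general teams, with explicit solutions for Cobb--Douglas and one-level CES production.

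With binary effort and a known technology, tree-structured teams were introduced by \citet{babaioff} and studied algorithmically by \citet{emek}. \citet{dutting2023,dutting2025} give constant-factor approximations for complement-free set functions. On the learning side, \citet{zhu}, \citet{zuo2024b} and \citet{ai} treat one agent per round. \citet{liu} treats teams whose binary participation decisions are observed. We know of no earlier polynomial bound for learning a near-optimal contract from total output alone in a nonparametric class of continuous-effort teams.

Several of our tools are borrowed. Separability goes back to \citet{leontief} and \citet{gorman}, and nested CES production to \citet{sato}. The potential function appears in \citet{deo}, \citet{dutting2025} and \citet{zuo2026}. Recovering it by integration is an envelope argument \citep{milgrom}, which \citet{zuo2024b} uses to estimate a single agent's cost. Our top-down pass is a quantitative relative of the justifying assignments used to learn read-once formulas \citep{bshouty}. The bottom-up pass trims a dynamic program, as in \citet{ibarra}. The lower bounds hide a random set, as in \citet{svitkina} and \citet{dutting2025}.

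\section{Team Production Model}\label{sec:model}
For a vector $v$, let $|v|$ be the sum of its coordinates. Quotients and inequalities of vectors are coordinatewise, and $\one$ is an all-ones vector.

There are $n\ge2$ agents. Efforts $a\in(0,\infty)^n$ yield expected output $f(a)\ge0$. A contract is a vector of shares $\beta\in(0,\infty)^n$, and agent $i$ has payoff $\beta_if(a)-a_i$. As in \citet{zuo2024a}, the agents play the equilibrium given by the first-order conditions.

\begin{assumption}\label{as:regular}
The function $f$ is differentiable and strictly concave. For every contract $\beta$, the system $\beta_i\partial_if(a)=1$, $i\in[n]$, has a solution $a(\beta)$.
\end{assumption}

Since $f$ is nonnegative and strictly concave, its partial derivatives are positive. So $\nabla f$ is a continuous bijection of the positive orthant onto itself. Hence every effort profile is the equilibrium of exactly one contract, and $a(\cdot)$ is continuous by invariance of domain. The induced production function, the principal's utility and its optimum are
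\[
F(\beta)=f(a(\beta)),\qquad U(\beta)=(1-|\beta|)F(\beta),\qquad \OPT=\sup_\beta U(\beta).
\]

\begin{assumption}\label{as:monotone}
The function $F$ is strictly increasing in each share.
\end{assumption}

For a set $S$ of agents, we write an effort profile as $(x,w)$ and a contract as $(\beta,z)$. The first entries belong to $S$ and the second to the other agents. We call $z$ the \emph{context} of $S$.

\begin{definition}
A set $S$ is \emph{separable} if the truth of $f(x,w)\ge f(x',w)$ does not depend on $w$. We then write this relation as $x\succeq x'$, and indifference as $x\sim x'$. A \emph{hierarchy of span $k$} is a rooted tree of separable sets, called \emph{groups}. The root is $[n]$, the leaves are the single agents, and each internal group is partitioned by its children, of which it has between $2$ and $k$.
\end{definition}

\begin{assumption}\label{as:tree}
The principal knows a hierarchy of span $k$ for $f$.
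\end{assumption}

The principal is not told how a group combines its subgroups. In each round she posts a contract $\beta\in(0,1]^n$ and observes an output in $[0,1]$ whose mean, given the past, is $F(\beta)$. In particular, output is normalized so that $F(\one)\le1$.

The profile $a(\beta)$ is the unique maximizer in the \emph{potential}
\[
\Pi(\beta)=\max_a\ \big\{f(a)-|a/\beta|\big\}.
\]
Letting $a\to0$ shows that $\Pi\ge0$. Therefore
\begin{equation}\label{eq:bounded}
|a(\beta)/\beta|\le F(\beta)\le1\qquad\text{for }\beta\le\one.
\end{equation}
Finally, for a set $S$ and a contract $(\beta,z)$ with equilibrium $(x,w)$, define the \emph{net output}
\[
N(\beta,z)=f(x,w)-|w/z|=\Pi(\beta,z)+|x/\beta|.
\]

\section{Structure of a Group's Response}\label{sec:structure}
Fix a separable set $S$. The case $S=[n]$, with an empty context, is allowed. The first lemma needs only Assumption~\ref{as:regular}. The next three also use Assumption~\ref{as:monotone}.

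\begin{lemma}\label{lem:scale}
Let $x_\kappa$ be the equilibrium effort of $S$ under $(\kappa\beta,z)$, and put $Q_\kappa=|x_\kappa/\beta|$ and $N_\kappa=N(\kappa\beta,z)$. For $\kappa<\kappa'$ we have $x_{\kappa'}\succ x_\kappa$ and
\begin{equation}\label{eq:revealed}
0<\kappa(N_{\kappa'}-N_\kappa)<Q_{\kappa'}-Q_\kappa<\kappa'(N_{\kappa'}-N_\kappa).
\end{equation}
Also $x_\kappa\to0$ as $\kappa\to0$, and every $x\preceq x_1$ satisfies $x\sim x_\kappa$ for some $\kappa\le1$.
\end{lemma}
\begin{proof}
The two equilibria are distinct, and each uniquely maximizes its own potential. Thus $N_\kappa-Q_\kappa/\kappa>N_{\kappa'}-Q_{\kappa'}/\kappa$ and $N_{\kappa'}-Q_{\kappa'}/\kappa'>N_\kappa-Q_\kappa/\kappa'$, which give \eqref{eq:revealed}. If $w'$ is the outside effort at $\kappa'$, optimality gives
\[
f(x_{\kappa'},w')-f(x_\kappa,w')\ge(Q_{\kappa'}-Q_\kappa)/\kappa'>0.
\]
For $\kappa\le1$, the bound $\Pi\ge0$ gives $Q_\kappa\le\kappa N_\kappa\le\kappa N_1$, so $x_\kappa\to0$. The last claim follows by continuity.
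\end{proof}

We next measure a group's performance by the least total effort that could deliver it.

\begin{lemma}\label{lem:level}
The indifference classes of $S$ can be labelled, in increasing order, by positive numbers called \emph{levels}, so that the following holds. Let $(x,w)$ be the equilibrium of $(\beta,z)$, and let $y(\beta,z)$ be the level of $x$.
\begin{enumerate}
\item For fixed $z$, the quantities $w$, $F(\beta,z)$ and $N(\beta,z)$ depend only on $y(\beta,z)$.
\item The level $y(\beta,z)$ is nondecreasing in $\beta$ and strictly increasing along rays. It is at most $|x|$, with equality if $\beta$ is a multiple of $\one$.
\item If $0<y\le y(\beta,z)$, then for every $\beta'$ exactly one $\kappa>0$ satisfies $y(\kappa\beta',z)=y$.
\item For every level $y$, the cost $|x'/\beta|$ has a unique minimizer $x(\beta,y)$ among efforts $x'$ of level at least $y$. It has level $y$, and $x=x(\beta,y(\beta,z))$.
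\end{enumerate}
\end{lemma}
\begin{proof}
We first argue with classes in place of levels. The effort $w$ is the unique maximizer of $f(x,\cdot)-|\cdot/z|$, and $f(x,\cdot)$ depends only on the class of $x$. This gives part 1.

Suppose $\beta$ and $\beta'$ induce $x\prec x'$ in the context $z$. By Lemma~\ref{lem:scale}, some $\kappa\beta'$ with $\kappa<1$ induces the class of $x$. Then $F(\beta,z)=F(\kappa\beta',z)<F(\beta',z)$. So in a fixed context, classes are ordered as outputs are, and the class is nondecreasing in $\beta$. For any $\beta'$, a large multiple of $\beta'$ exceeds $\beta$. Scaling this multiple down, we meet each class weakly below that of $x$ exactly once.

If $x'\succeq x$ and $x'\ne x$, strict concavity and the first-order conditions give
\[
0\le f(x',w)-f(x,w)<|x'/\beta|-|x/\beta|.
\]
Every class is induced by some contract in some context, hence also by a multiple of any given $\beta$. This proves part 4.

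Label each class by the total effort of its minimizer for $\beta=\one$. By uniqueness, higher classes receive strictly larger labels, and part 2 follows. The function $\kappa\mapsto y(\kappa\one,z)$ is a total effort, so it is continuous and tends to $0$ with $\kappa$. Hence every number in $(0,y(\beta,z)]$ is a level, which completes part 3.
\end{proof}

Let $r(z,y)$ be the common share needed to obtain level $y$ in the context $z$. That is, $r(z,y)$ is the $\kappa$ with $y(\kappa\one,z)=y$, or $\infty$ if there is none. The next lemma says that, at a given level, each inside contract is worth a common share that does not depend on the context.

\begin{lemma}\label{lem:threshold}
There is a function $e(\beta,y)$, homogeneous of degree one in $\beta$ and with values in $[\min\beta,\max\beta]$, such that for every context $z$ and level $y$,
\[
y(\beta,z)\ge y\iff e(\beta,y)\ge r(z,y).
\]
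Equality holds on one side exactly when it holds on the other.
\end{lemma}
\begin{proof}
For outside efforts $w,w'$, separability gives $f(\cdot,w')=\phi(f(\cdot,w))$ for an increasing $\phi$. Along a ray, both $f(\cdot,w)$ and $f(\cdot,w')$ have continuous positive derivatives. So $\phi$ is differentiable, and the gradients in the coordinates of $S$ satisfy
\begin{equation}\label{eq:gradient}
\nabla_Sf(x,w')=\phi'(f(x,w))\,\nabla_Sf(x,w).
\end{equation}
The factor depends on $x$ only through its level.

The effort $x(\beta,y)$ is part of an equilibrium for a multiple of $\beta$. By \eqref{eq:gradient}, for every $w$ the number $\psi(\beta,y,w)=\beta_i\partial_if(x(\beta,y),w)$ is therefore the same for all $i\in S$. By \eqref{eq:gradient} again,
\[
e(\beta,y)=\psi(\beta,y,w)/\psi(\one,y,w)
\]
does not depend on $w$. It is homogeneous of degree one.

If $r(z,y)=\infty$, both sides of the equivalence fail, by Lemma~\ref{lem:level}(3). Otherwise take $\kappa$ with $y(\kappa\beta,z)=y$. The contracts $\kappa\beta$ and $r(z,y)\one$ induce the same outside effort $w$. Their first-order conditions read $\kappa\psi(\beta,y,w)=1=r(z,y)\psi(\one,y,w)$, so $\kappa e(\beta,y)=r(z,y)$. Now $y(\beta,z)\ge y$ exactly when $\kappa\le1$, with equality exactly when $\kappa=1$. Finally, Lemma~\ref{lem:level}(2) gives $\kappa\min\beta\le r(z,y)\le\kappa\max\beta$.
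\end{proof}

Small changes in level correspond to small changes in effort and in net output.

\begin{lemma}\label{lem:increment}
For levels $y'\le y$ we have $x(\beta,y')\le x(\beta,y)$ and
\begin{equation}\label{eq:effort}
\frac{y-y'}{\max\beta}\le\Big|\frac{x(\beta,y)-x(\beta,y')}{\beta}\Big|\le\frac{y-y'}{\min\beta}.
\end{equation}
If moreover $y=y(\beta,z)$ and $y'=y(\beta',z)$, then
\begin{equation}\label{eq:net}
\frac{y-y'}{\max\beta}\le N(\beta,z)-N(\beta',z)\le\frac{y-y'}{\min\beta'}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Delta(\beta)$ be the middle term of \eqref{eq:effort}, and fix a context in which level $y$ is attained. For $s\in[y',y]$, let $D(s)$ be the net output at level $s$, and let $\kappa(\beta,s)$ be the multiple of $\beta$ that induces $s$. The map $\kappa(\beta,\cdot)$ is an increasing bijection between intervals, so it is continuous. Summing \eqref{eq:revealed} over finer and finer partitions gives
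\[
\Delta(\beta)=\int_{y'}^{y}\kappa(\beta,s)\,dD(s).
\]
Here $D$ is increasing and $\kappa(\beta,s)$ is nonincreasing in $\beta$, so $\Delta$ is nonincreasing. Since $\Delta(t\one)=(y-y')/t$, we obtain \eqref{eq:effort}.

View the minimum cost $|x(\beta,y)/\beta|$ as a function of the prices $p=\one/\beta$. The minimizer is unique, so by Shephard's lemma the gradient is $x(\beta,y)$. Hence $x(\beta,y)-x(\beta,y')=\nabla_p\Delta\ge0$.

For \eqref{eq:net}, let $w,w'$ be the outside efforts under $(\beta,z)$ and $(\beta',z)$. Comparing the first equilibrium with the profile $(x(\beta,y'),w')$ gives $N(\beta,z)-N(\beta',z)\ge\Delta(\beta)$. Comparing the second with $(x(\beta',y),w)$ gives $N(\beta,z)-N(\beta',z)\le\Delta(\beta')$. Now apply \eqref{eq:effort}.
\end{proof}

\paragraph{Examples}
Assumption~\ref{as:monotone} holds when $f$ is supermodular, since all efforts are then nondecreasing in each share. It holds when $f$ is homogeneous of degree $d<1$, since then $F=\Pi/(1-d)$. It also holds in the following class, where the span can always be reduced to two.

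Call $f$ \emph{nested additive} if there is a tree of sets partitioning $[n]$ down to single agents, with any number of children per node, and differentiable, strictly concave functions $g_S(a_S)$ such that
\[
g_{[n]}=f,\qquad g_S=h_S\Big(\sum_{C\text{ child of }S}g_C\Big)\quad\text{with }h_S'>0\text{ at each internal node}.
\]

\begin{proposition}\label{prop:nested}
Let $f$ be nested additive and satisfy Assumption~\ref{as:regular}. Then Assumption~\ref{as:monotone} holds, and every binary refinement of the tree is a hierarchy of span $2$.
\end{proposition}

The proof is in Appendix~\ref{app:nested}. Two cases are of particular interest.
\begin{enumerate}
\item \emph{Strongly separable production.} Let $f=h(\sum_ig_i(a_i))$ satisfy Assumption~\ref{as:regular}, with $h'>0$ and differentiable, strictly concave $g_i$. Then every binary tree is a hierarchy. \citet{zuo2024a} additionally requires each $g_i\circ(1/g_i')^{-1}$ to be concave.
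\item \emph{Nested CES production.} Let $X_{\{i\}}=a_i$ and $X_S=(\sum_Cc_CX_C^{r_S})^{1/r_S}$, with positive weights and arbitrary nonzero $r_S<1$. Let $f=X_{[n]}^d$ with $0<d<1$. Every CES cost minimization has an interior solution, which gives Assumption~\ref{as:regular}. Take $g_C=c_CX_C^{r_S}/r_S$. Cobb--Douglas nodes are handled by $g_C=c_C\ln X_C$.
\end{enumerate}

\section{Finding a Near-Optimal Contract from Total Output}\label{sec:algorithm}
Assumptions~\ref{as:regular}--\ref{as:tree} hold throughout this section. Given $\varepsilon\in(0,1/2)$, put
\[
\gamma=\frac{\varepsilon}{20n},\qquad\rho=1+\gamma.
\]
Then $n\gamma\le1/40$ and $\rho^{3n}\le1+0.17\varepsilon<2$. Let $K$ be the least integer with $\rho^{1-K}\le\gamma^6$, and put
\[
\kappa_j=\rho^{j-K}\quad(0\le j\le K),\qquad\eta=\frac{\gamma^9}{2K}.
\]
Thus $\kappa_1\le\gamma^6$, $\kappa_K=1$ and $K=O(\gamma^{-1}\log(1/\gamma))$.

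\subsection{Measuring and Pruning}
\begin{lemma}\label{lem:measure}
For every contract, $\Pi(\beta)=\int_0^1F(t\beta)\,dt$. For every group, inside contract $d$, context $z$ and $\kappa>0$,
\begin{align*}
N(\kappa d,z)&\le\frac{\rho\,\Pi(\rho\kappa d,z)-\Pi(\kappa d,z)}{\gamma}\le N(\rho\kappa d,z),\\
y(\kappa\one,z)&\le\frac{\rho\kappa}{\gamma}\big(\Pi(\rho\kappa\one,z)-\Pi(\kappa\one,z)\big)\le y(\rho\kappa\one,z).
\end{align*}
\end{lemma}
\begin{proof}
The function $t\mapsto t\Pi(t\beta)=\max_a\{tf(a)-|a/\beta|\}$ is convex with subgradient $F(t\beta)$, and it tends to $0$ as $t\to0$. This gives the integral. Likewise $\kappa\mapsto\kappa\Pi(\kappa d,z)$ is convex with subgradient $N(\kappa d,z)$. The function $\theta\mapsto\Pi(\one/\theta,z)$ is convex with subgradient $-y(\one/\theta,z)$, by Lemma~\ref{lem:level}(2). A difference quotient of a convex function lies between the subgradients at the endpoints.
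\end{proof}

So posting $t\beta$, with $t$ uniform on $(0,1]$, gives an unbiased sample of $\Pi(\beta)$. The algorithm estimates each value of $\Pi$ that it needs to within $\gamma\eta/3$. Until the proof of Theorem~\ref{thm:main}, we suppose that all these estimates are accurate.

Consider a finite set of \emph{options} $o$, each with a continuous nondecreasing curve $u_o$ on $(0,\infty)$. The curves will have the form $y(\kappa\one,z)$ or $N(\kappa d,z)$, with $d,z\le\one$. Lemma~\ref{lem:measure} then provides numbers $\hat u_o(j)$ with
\[
u_o(\kappa_j)-\eta\le\hat u_o(j)\le u_o(\kappa_{j+1})+\eta\qquad(0\le j<K).
\]
To \emph{prune} the set is to keep, for each $j$, one option $o_j$ that maximizes $\hat u_o(j)$. At most $K$ options are kept. In case (A) below, the comparison between the two options has no additive error.

\begin{lemma}\label{lem:prune}
For every option $o$ and every $\kappa\le1/\rho$, there is a kept option $o'$ such that either
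\begin{enumerate}
\item[(A)] $u_{o'}(\rho^2\mu)\ge u_o(\mu)\ge u_o(\kappa)-\gamma^9$ for some $\mu\le\kappa$, or
\item[(B)] $u_{o'}(\kappa_1)\ge u_o(\kappa)-\gamma^9$.
\end{enumerate}
\end{lemma}
\begin{proof}
The choice of $o_j$ gives $u_{o_j}(\kappa_{j+1})\ge u_o(\kappa_j)-2\eta$. Let $m\le K-1$ be the least index with $\kappa_m\ge\kappa$. Let $j$ be the largest index in $\{1,\dots,m\}$ with $u_o(\kappa_j)-u_o(\kappa_{j-1})\ge2\eta$, and put $j=0$ if there is none. Then
\[
u_o(\kappa_j)-2\eta\ge u_o(\kappa_m)-2(m-j+1)\eta\ge u_o(\kappa)-\gamma^9.
\]
If $j=0$, then (B) holds with $o'=o_0$. Otherwise $\kappa_{j-1}<\kappa$, and the number
\[
\ell=\min\{u_o(\kappa),\,u_o(\kappa_j)-2\eta\}
\]
lies between $u_o(\kappa_{j-1})$ and $u_o(\kappa)$. So $\ell=u_o(\mu)$ for some $\mu\in[\kappa_{j-1},\kappa]$. Since $\rho^2\mu\ge\kappa_{j+1}$, case (A) holds with $o'=o_j$.
\end{proof}

\subsection{Top-Down Pass: Choosing Contexts}
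We build a set $Z_S$ of at most $K$ contexts for each group $S$. The root has only the empty context. Let $G$ consist of the numbers $(1+\gamma^7)^{-j}$, $j=0,1,\dots$, that lie in $[\gamma^3,1]$. For a group $S$ with parent $P$, an option is a context $z$ of the following form:
\begin{itemize}
\item outside $P$, it equals an element of $Z_P$;
\item on each sibling $T$ of $S$, it equals $t_T\one$ for some $t_T\in G$.
\end{itemize}
The curve of $z$ is $\kappa\mapsto y(\kappa\one,z)$, and $Z_S$ is the result of pruning. In words, we keep the contexts in which the group works hardest.

\begin{lemma}\label{lem:context}
Let $S$ be a group, and let $(\beta,z)$ have all shares in $[\gamma^3,\rho^{-3n}]$. There are $z^\circ\in Z_S$ and $\lambda\in[1,\rho^{3n-3}]$ with
\[
y(\lambda\beta,z^\circ)\ge y(\beta,z)-\gamma^5/2.
\]
\end{lemma}
\begin{proof}
Let $[n]=S_0\supset\dots\supset S_h=S$ be the path from the root, so $h\le n-1$. We change the contract in $h$ steps. After step $j$, three properties hold: the context of $S_j$ lies in $Z_{S_j}$, the shares inside $S_j$ lie in $[\gamma^3,\rho^{3j-3n}]$, and the shares on $S$ are $\rho^{3j}\beta$. We track the equilibrium value of
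\[
Q(a)=\sum_{i\in S}a_i/\beta_i,
\]
whose weights stay fixed. Step $j$ consists of three moves.

\emph{Move 1: equalize the siblings' shares.} Treat the siblings $T$ of $S_j$ one at a time. Replace the shares of $T$ by the common share $t_T$ that preserves the level of $T$. By Lemma~\ref{lem:level}, we have $t_T\in[\gamma^3,1]$ and no effort outside $T$ changes. So $Q$ is unchanged.

\emph{Move 2: round.} Round each $t_T$ up to $t'_T\in G$, and raise the shares on $S$ from their current value $\nu\beta$ to $\rho\nu\beta$. Let $a$ and $a'$ be the equilibria before and after. Adding their two optimality inequalities gives
\[
\frac{\gamma}{\rho\nu}\big(Q(a')-Q(a)\big)\ge\sum_T\Big(\frac1{t_T}-\frac1{t'_T}\Big)\big(|a_T|-|a'_T|\big)\ge-\gamma^7\sum_T\frac{|a'_T|}{t'_T}\ge-\gamma^7.
\]
The last step uses \eqref{eq:bounded}. As $\rho\nu\le2$, the value $Q$ falls by at most $2\gamma^6$.

\emph{Move 3: pass to a kept context.} In this move, levels refer to $S_j$. Its context $\tilde z$ is now an option. Let $b$ be its inside contract, and put $y_1=y(b,\tilde z)$ and $\kappa=r(\tilde z,y_1)$. Then $\kappa\le\max b\le1/\rho$, so Lemma~\ref{lem:prune} supplies some $z'\in Z_{S_j}$. We claim that
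\begin{equation}\label{eq:move3}
y(\rho^2b,z')\ge y_1-\gamma^9.
\end{equation}
In case (A), let $y_2=y(\mu\one,\tilde z)\in[y_1-\gamma^9,y_1]$. By Lemma~\ref{lem:threshold},
\[
r(z',y_2)\le\rho^2\mu=\rho^2r(\tilde z,y_2)\le e(\rho^2b,y_2),
\]
so $y(\rho^2b,z')\ge y_2$. In case (B), the claim follows from $\rho^2b\ge\kappa_1\one$.

Replace the contract by $(\rho^2b,z')$. Both before and after, the effort of $S_j$ has the form $x(b,\cdot)$. By Lemma~\ref{lem:increment} and \eqref{eq:move3}, either no effort in $S_j$ falls, or none rises and $\sum_{i\in S_j}a_i/b_i$ falls by at most $\gamma^9/\gamma^3$. Since $b\le2\beta$ on $S$, the value $Q$ falls by at most $2\gamma^6$. The three properties now hold for $j$.

Over all steps, $Q$ falls by at most $4n\gamma^6\le\gamma^5/2$. By the left inequality of \eqref{eq:effort}, the level of $S$ falls by no more than this.
\end{proof}

\subsection{Bottom-Up Pass: Choosing Splits}
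A \emph{split} of a group is a positive vector $d$ on it with $|d|=1$. We build a set $D_S$ of at most $K^2$ splits for each group. A single agent has only one split. For an internal group $S$, the options are the splits $b/|b|$, where
\begin{equation}\label{eq:option}
b=(s_Cd_C)_{C\text{ child of }S}+\gamma^2\one,\qquad d_C\in D_C,\quad s_C\in\{\gamma,2\gamma,\dots\},\quad|b|\le1.
\end{equation}
Every coordinate of an option is at least $\gamma^2$. For each $z^\circ\in Z_S$, prune the options using the curves $\kappa\mapsto N(\kappa d,z^\circ)$. Let $D_S$ consist of all options kept in at least one of these prunings.

These splits were tested in only $K$ contexts. The next lemma shows that they also serve in the contexts that were never tested.

\begin{lemma}\label{lem:replace}
Let $S$ be an internal group and let $b$ have the form \eqref{eq:option}. Suppose that $(b,z)$ has total share at most $\rho^{-3n}$ and every share at least $\gamma^3$. Then some $d'\in D_S$ satisfies
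\[
F(\rho^3|b|\,d',\,\rho z)\ge F(b,z)-2\gamma.
\]
\end{lemma}
\begin{proof}
Put $d=b/|b|$ and $y^*=y(b,z)$. Lemmas~\ref{lem:scale} and~\ref{lem:increment}, applied to the root, show that scaling up a whole contract lowers no effort. Hence
\begin{equation}\label{eq:boost}
y(\rho b,\rho z)\ge y^*.
\end{equation}
Apply Lemma~\ref{lem:context}, and scale the inside contract down if its level exceeds $y^*$. This gives $z^\circ\in Z_S$ and $\kappa\le1/\rho$ with
\[
y_1:=y(\kappa d,z^\circ)\in[y^*-\gamma^5/2,\,y^*].
\]
Lemma~\ref{lem:prune}, applied to $d$ and $\kappa$ in the context $z^\circ$, supplies $d'\in D_S$. Put $b'=\rho^3|b|d'$, so that $\min b'\ge\gamma^3$. We first show that
\begin{equation}\label{eq:newlevel}
y(b',\rho z)\ge y^*-\gamma^5.
\end{equation}

In case (A), let $y_2=y(\mu d,z^\circ)$. By \eqref{eq:net}, we have $y_2\in[y_1-\gamma^9,y_1]$ and $y(\rho^2\mu d',z^\circ)\ge y_2$. Lemma~\ref{lem:threshold} gives
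\[
e(\rho^2\mu d',y_2)\ge r(z^\circ,y_2)=e(\mu d,y_2).
\]
By homogeneity and \eqref{eq:boost}, it follows that $e(b',y_2)\ge e(\rho b,y_2)\ge r(\rho z,y_2)$. Thus $y(b',\rho z)\ge y_2$, which gives \eqref{eq:newlevel}.

In case (B), inequality \eqref{eq:net} gives $y_1\le y(\kappa_1d',z^\circ)+\gamma^9$. A level is at most the group's total effort, which here is at most $\kappa_1$ by \eqref{eq:bounded}. So $y^*\le\gamma^5/2+\gamma^6+\gamma^9\le\gamma^5$, and \eqref{eq:newlevel} is trivial.

It remains to pass from levels to output. If $y(b',\rho z)>y^*$, scale $b'$ down until equality holds. This only lowers $F$, so it suffices to prove the bound for the scaled contract. Let $(x,w)$ and $(x',w')$ be the equilibria of $(b,z)$ and $(b',\rho z)$. We now have $x'\preceq x$.

By \eqref{eq:boost}, level $y^*$ is attained in the context $\rho z$. The net output there is at least $f(x,w)-|w/z|/\rho$. By \eqref{eq:net}, it exceeds $N(b',\rho z)$ by at most $\gamma^5/\gamma^3$, and by zero if we scaled $b'$ down. Therefore
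\[
\rho f(x',w')-|w'/z|\ge\rho f(x,w)-|w/z|-\rho\gamma^2.
\]
On the other hand, optimality of $w$ and $x\succeq x'$ give
\[
f(x,w)-|w/z|\ge f(x,w')-|w'/z|\ge f(x',w')-|w'/z|.
\]
Adding the two inequalities yields $\gamma f(x',w')\ge\gamma f(x,w)-\rho\gamma^2$.
\end{proof}

\subsection{Selecting the Contract}
After the two passes, form the list
\[
\mathcal L=\big\{sd:\ d\in D_{[n]},\ s\in\{\gamma,2\gamma,\dots\},\ s\le1\big\}.
\]
Estimate the utility of each member to within $\varepsilon/4$, and return the one with the best estimate.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:regular}--\ref{as:tree} hold and outputs lie in $[0,1]$. Let $\varepsilon,\delta\in(0,1/2)$. The algorithm posts only contracts in $(0,1]^n$ and uses $(n/\varepsilon)^{O(k)}\log(1/\delta)$ rounds and arithmetic operations. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
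\item For every contract $\beta^*$ with $|\beta^*|\le1-\varepsilon$, some $\beta\in\mathcal L$ has $|\beta|\le|\beta^*|+\varepsilon/3$ and $F(\beta)\ge F(\beta^*)-\varepsilon/10$.
\item The returned contract has utility at least $\OPT-\varepsilon$.
\end{enumerate}
The bounds do not depend on any smoothness or curvature constant of $f$.
\end{theorem}
\begin{proof}
Suppose first that all estimates are accurate. Start from $\beta^*+\gamma^3\one$ and visit the internal groups, children before parents. We maintain two properties. Every share is at least $\gamma^3$. Also, each leaf or visited group whose parent is unvisited is paid a multiple of one of its kept splits.

At a group $S$, round the total share of each child up to a multiple of $\gamma$, and add $\gamma^2$ to each share in $S$. Output does not fall, and the shares of $S$ take the form \eqref{eq:option}. Then make the replacement of Lemma~\ref{lem:replace}. It multiplies all outside shares by a common factor, so both properties are preserved. After visiting the root, round the total share up to a multiple of $\gamma$.

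There are fewer than $2n$ groups, so the additions to the total share sum to at most $n\gamma^3+2n\gamma+n^2\gamma^2\le3n\gamma$. Each of the fewer than $n$ replacements multiplies the total by at most $\rho^3$. So the total share never exceeds
\[
\rho^{3n}(|\beta^*|+3n\gamma)\le(1+0.17\varepsilon)(|\beta^*|+0.15\varepsilon)\le|\beta^*|+\varepsilon/3.
\]
This is at most $1-2\varepsilon/3\le\rho^{-3n}$, as Lemma~\ref{lem:replace} requires. Output falls by at most $2n\gamma=\varepsilon/10$, and the final contract lies in $\mathcal L$. This proves part 1.

For such a $\beta^*$, the returned contract has utility at least $U(\beta^*)-\varepsilon/3-\varepsilon/10-\varepsilon/2$. Any other contract has utility below $\varepsilon$, while every member of $\mathcal L$ has nonnegative utility. This proves part 2.

We now count. We have $|G|=O(\gamma^{-7}\log(1/\gamma))$. At each group, the first pass examines at most $K|G|^{k-1}$ curves and the second at most $K(K^2/\gamma)^k$. Each curve needs $K+1$ values of $\Pi$, all at contracts in $(0,1]^n$. Including the final stage, there are at most $M=(n/\varepsilon)^{O(k)}$ estimates. By the Azuma--Hoeffding inequality and a union bound, $O((\gamma\eta)^{-2}\log(M/\delta))$ rounds per estimate make all of them accurate with probability at least $1-\delta$.
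\end{proof}

\begin{remark}
For total shares up to $1-\varepsilon$, part 1 approximates the whole trade-off between share and output. One list therefore serves both the production-constrained and the share-constrained programs of \citet{zuo2024a}, with small errors in share and in output, although these programs need not be convex here.
\end{remark}

\begin{remark}
Given an exact value oracle for $F$, the scheme becomes deterministic. The function $t\mapsto F(t\beta)$ is monotone, so a Riemann sum with $m$ terms computes $\Pi(\beta)$ to within $1/m$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
The algorithm needs to be told the hierarchy, and it may run a deficit while learning. Neither requirement can be removed. Both results below allow randomized algorithms and are proved in the appendix.

\begin{theorem}\label{thm:unknown}
There is a constant $c>0$ such that the following holds for all large $n$. Consider an algorithm that is not told the hierarchy and posts at most $e^{cn}$ contracts in $(0,1]^n$. There is an $f\le1$ that satisfies Assumptions~\ref{as:regular} and~\ref{as:monotone}, admits a hierarchy of span $2$, and has $\OPT\ge1/4$, on which the returned contract has utility at most $1/100$ with probability at least $9/10$. This holds even if each round reveals all efforts and the exact expected output.
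\end{theorem}

\begin{remark}
The tree with all agents directly below the root is a hierarchy of span $n$ for every $f$, and it carries no information. So the dependence on $k$ in Theorem~\ref{thm:main} must be exponential.
\end{remark}

\begin{theorem}\label{thm:deficit}
Let $B\ge1$ and $m=\lfloor n/(256B)\rfloor\ge7$, and let outputs be binary. Consider an algorithm that posts at most $2^m/30$ contracts, each of total share at most $B$. There is a strongly separable $f\le1$ that satisfies Assumptions~\ref{as:regular} and~\ref{as:monotone} and has $\OPT\ge1/4$, on which the returned contract has utility at most $1/100$ with probability at least $9/10$.
\end{theorem}

Every binary tree is a hierarchy for these instances. Taking $B=1$ shows that learning without deficits needs $2^{\Omega(n)}$ rounds. Learning in polynomially many rounds needs $B=\Omega(n/\log n)$.

\section{Discussion}
A known hierarchy can take the place of quasiconcavity in the design of team contracts. Under our assumptions, it lets the principal find a near-optimal contract without seeing any effort or any group's output, and without knowing how any group produces. Two limitations deserve further study.

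\paragraph{Sharper Rates}
The degree of our polynomial is large. For $k=2$, the proof gives $\widetilde O(n^{32}\varepsilon^{-31})$ rounds. The result separates polynomial from exponential cost, but it does not provide a practical procedure. The correct dependence on $\varepsilon$ is open.

\paragraph{Non-Monotone Output}
Assumption~\ref{as:monotone} excludes teams in which paying one agent more causes so much free riding that output fails to rise. We used it to compare levels and to keep shares away from zero. We do not know whether it can be replaced by a lower bound on the shares of the benchmark contract.

\appendix
\section{Missing Proofs}
\subsection{Nested additive production}\label{app:nested}
\begin{proof}[Proof of Proposition~\ref{prop:nested}]
A union of children of one node affects $f$ only through the sum of their functions $g_C$, and $f$ is strictly increasing in this sum. So every such union is separable.

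For monotonicity, we prove the following by induction from the leaves:
\[
x'\ne x\ \text{ and }\ \nabla g_S(x')\le\nabla g_S(x)\quad\Longrightarrow\quad g_S(x')>g_S(x).
\]
At the root this is Assumption~\ref{as:monotone}. All partial derivatives of each $g_S$ are positive, by the chain rule. So at a leaf the claim follows from strict concavity.

At an internal node, suppose instead that $g_S(x')\le g_S(x)$. Complete $x$ to the equilibrium of some contract $(\beta,z)$. Lemma~\ref{lem:scale} gives $\kappa\le1$ such that $x''=x_\kappa$ satisfies $g_S(x'')=g_S(x')$. The gradients of $g_S$ at $x$ and $x''$ are both proportional to $\one/\beta$, say $\nabla g_S(x'')=\lambda\nabla g_S(x)$. If $x''=x$, then $\lambda=1$. Otherwise \eqref{eq:revealed} gives $\nabla g_S(x)\cdot(x''-x)<0$, and strict concavity gives $(\lambda-1)\nabla g_S(x)\cdot(x''-x)<0$. So $\lambda>1$.

In either case $\nabla g_S(x')\le\nabla g_S(x'')$. The argument of $h_S$ is the same at $x'$ and $x''$, so $\nabla g_C(x'_C)\le\nabla g_C(x''_C)$ for every child $C$. By induction, $g_C(x'_C)\ge g_C(x''_C)$, strictly unless $x'_C=x''_C$. The two sums agree, so $x'=x''$. But then $x''\ne x$ and $\lambda>1$, which contradicts $\nabla g_S(x')\le\nabla g_S(x)$.
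\end{proof}

\subsection{Unknown hierarchy}
\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Put $m=\lfloor n/160\rfloor$ and $\tau=m/20$, and define
\[
g(s)=\sqrt{\frac{s}{s+1/(2m^2)}},\qquad
\phi(t)=\begin{cases}t,&t\le\tau,\\(t^2+\tau^2)/(2\tau),&t\ge\tau.\end{cases}
\]
Then $0<g<1$ and $1/g'=g/(m^2(1-g^2)^2)$. Choose a concave, continuously differentiable $h:[0,\infty)\to[0,1)$ with $h'>0$, with $h(t)=t/(5m)$ for $t\le3m$, and with $h'(4m)\le1/(nm)$. For a set $H$ of $m$ agents, let
\[
f_0(a)=h\Big(\sum_ig(a_i)\Big),\qquad
f_H(a)=h\Big(\sum_{i\notin H}g(a_i)+\phi\Big(\sum_{i\in H}g(a_i)\Big)\Big).
\]

\emph{The assumptions hold.} The function $g^2$ is strictly concave. The maps $v\mapsto(\sum_i\sqrt{v_i})^2$ and $u\mapsto\phi(\sqrt u)$ are concave and strictly increasing. So $\phi(\sum_{i\in H}g(a_i))$ is strictly concave in $a_H$, and $f_0$ and $f_H$ are strictly concave. Both are bounded, so the potential has a maximizer on the closed orthant. It is interior because $g'(0^+)=\infty$. Thus Assumption~\ref{as:regular} holds, and Proposition~\ref{prop:nested} applies.

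\emph{A good contract exists for $f_H$.} Choose efforts with $g(a_i)=1/2$ on $H$ and very small efforts elsewhere. Then $\phi=2.525m$, $\phi'=10$ and $h'=1/(5m)$, and output exceeds $1/2$. The first-order conditions require a share of $4/(9m)$ for each member of $H$, and arbitrarily small shares for the others. Hence $\OPT\ge1/4$.

\emph{No contract is good for $f_0$.} Let $a$ be the equilibrium of $\beta\le\one$ under $f_0$, and let $X=\sum_ig(a_i)$. The first-order conditions give
\[
|\beta|\ge\frac{X}{m^2h'(X)}\ge\frac{5X}{m}\ge25h(X).
\]
So the utility is at most $h(X)(1-25h(X))\le1/100$. The first inequality also shows that $X<4m$, since otherwise $|\beta|\ge4n$.

\emph{The two are hard to distinguish.} Fix such a $\beta$, with its equilibrium $a$ under $f_0$, and draw $H$ uniformly. The sum $\sum_{i\in H}g(a_i)$ has mean at most $4m^2/n\le m/40$. A sum of $m$ numbers in $[0,1]$ drawn without replacement exceeds its mean by $t$ with probability at most $e^{-2t^2/m}$ \citep{hoeffding}. So the sum is below $\tau$, except with probability $e^{-m/800}$. In that case $f_H=f_0$ near $a$, and $\beta$ has the same equilibrium and output under both functions.

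Run the algorithm on $f_0$ for its $T$ rounds. The posted contracts and the returned contract are independent of $H$. We may take the returned contract to lie in $(0,1]^n$, since any other has negative utility. With probability at least $1-(T+1)e^{-m/800}$, the run on $f_H$ with the same randomness is identical and returns a contract of utility at most $1/100$. For a small enough $c$ and large $n$, this probability is at least $9/10$. Averaging over $H$ completes the proof.
\end{proof}

\subsection{Bounded total share}
\begin{proof}[Proof of Theorem~\ref{thm:deficit}]
Choose an increasing homeomorphism $\phi:[0,\infty)\to[0,1)$ with $\phi(1/4)=2^{-m}$, with $\phi(1/2)=3/4$, and with $\phi(t)=t/(1+t)$ for large $t$. Let $M:[0,\infty)\to[0,1)$ be the inverse of $y\mapsto\int_0^y\phi^{-1}(s)\,ds$. Then $M$ is increasing and strictly concave, and $M'=1/\phi^{-1}(M)$. For positive weights $c_i$, define
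\[
X(a)=\Big(\sum_ic_i^2/a_i\Big)^{-1},\qquad f(a)=M(X(a)).
\]
The function $X$ is concave and strictly quasiconcave, so $f$ is strictly concave. The first-order conditions read $a_i=Xc_i\sqrt{\beta_iM'(X)}$. Substituting them into the definition of $X$ shows that they have a solution for every $\beta$, and that
\[
F(\beta)=\phi(t(\beta)),\qquad\text{where }t(\beta)=\Big(\sum_ic_i\beta_i^{-1/2}\Big)^{-2}.
\]
So $f$ is strongly separable and satisfies Assumptions~\ref{as:regular} and~\ref{as:monotone}.

Draw a set $H$ of $m$ agents uniformly. Put $c_i=m^{-3/2}$ on $H$. Give the other agents equal weights, chosen so that $(\sum_ic_i^{2/3})^3=4/3$. The contract of total share $2/3$ with $\beta_i$ proportional to $c_i^{2/3}$ has $t(\beta)=1/2$. Its utility is $1/4$.

Fix a contract with $|\beta|\le B$, and call an agent \emph{heavy} if $\beta_i>1/(16m)$. At most $16Bm\le n/16$ agents are heavy. So more than half of $H$ is heavy with probability at most $2^m16^{-m/2}=2^{-m}$. Otherwise
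\[
\sum_ic_i\beta_i^{-1/2}\ge\frac m2\cdot m^{-3/2}\cdot4\sqrt m=2,
\]
and hence $F(\beta)\le2^{-m}$.

Fix the algorithm's randomness, and consider the $T$ contracts it posts and the contract it returns when every observed output is zero. These do not depend on $H$. Each posted contract yields a nonzero output with probability at most $2\cdot2^{-m}$. The returned contract has utility above $2^{-m}$ with probability at most $2^{-m}$. So with probability at least $1-(2T+1)2^{-m}\ge9/10$, the algorithm sees only zeros and returns a contract of utility at most $2^{-m}<1/100$. Averaging gives a fixed $H$ with this property.
\end{proof}

\end{document}
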